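# Tensor Topic Modeling on Incomplete Designs: When Is Overlap Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of Liu and Donnat for tensor topic modeling require a document for every reviewer–paper pair. We determine how far this requirement can be relaxed, for fixed ranks, well-conditioned parameters and independent, nondegenerate memberships. The answer depends on whether the core tensor has a continuous symmetry.

If it has none, no overlap between groups of reviewers is needed. On every design, connected or not, least squares estimates the whole expected tensor with weighted mean squared error $O((N_1+N_2)/n+e^{-c\Delta})$. Here $n$ is the number of words and $\Delta$ is the smallest effective number of documents per reviewer or paper. The first term is minimax optimal on every design.

If the core has a symmetry, we prove a lower bound in terms of the connectivity of the design. It rules out consistency on two disjoint cohorts of equal size, even if one consists of anchors.

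We also classify the ranks at which a generic core has no symmetry. Two topics never suffice. Three suffice whenever there are as many reviewer types as paper categories. Our estimator is not claimed to run in polynomial time.

## 1 Introduction

Suppose that $N_1$ reviewers write about $N_2$ papers in a vocabulary of $R$ words. In the tensor topic model of Liu and Donnat [16], reviewer $i$ has a membership vector $x_i$ over $K_1$ types, and paper $j$ has a membership vector $y_j$ over $K_2$ categories. These are the rows of the factors $A^{(1)}$ and $A^{(2)}$. Each fiber $\mathcal G_{kl\star}$ of the core is a distribution over $K_3$ topics, and each column of $A^{(3)}$ is a distribution over words. Write

$$
\mathcal G(x,y)=\sum_{k,l}x_ky_l\,\mathcal G_{kl\star},\qquad H(x,y)=A^{(3)}\mathcal G(x,y),\qquad \mathcal D_{ij\star}=H(x_i,y_j).
$$

Document $(i,j)$ consists of $M_{ij}$ independent words drawn from $\mathcal D_{ij\star}$. We call the matrix $M=(M_{ij})$ the *design*.

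The theory in [16] requires all the $M_{ij}$ to be within a constant factor of one another. Its own applications show the cost of this condition:

- *Example 1 (peer review).* A reviewer sees few papers, and two venues may share neither reviewers nor papers.
- *Example 2 (microbiome).* Participants with missing samples are discarded in [16] to obtain a complete tensor.
- *Example 3 (market baskets).* The preprocessing in [16] demands a purchase in every period and keeps 176 of 2,500 households.

We allow any nonnegative integers $M_{ij}$. Experience with matrix completion suggests that the graph of observed pairs must then be well connected. Otherwise one group of reviewers and papers can be reparametrized without changing any observation.

In a tensor model, however, all groups share the core. A reparametrization of one group goes unnoticed only if it preserves the core. This leads to the following notion.

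**Definition 1.1 (Rigid core).** A core $\mathcal G$ is *rigid* if $(X,Y)=(0,0)$ is the only pair of square matrices with

$$
\mathbf 1^\top X=0,\qquad \mathbf 1^\top Y=0,\qquad \mathcal G(Xx,y)=\mathcal G(x,Yy)\quad\text{for all }x,y. \tag{1}
$$

Otherwise it is *flexible*.

A nonzero solution generates the symmetry $\mathcal G(e^{tX}x,e^{-tY}y)=\mathcal G(x,y)$. Rigidity is checked by solving a linear system whose size depends only on the ranks.

### 1.1 Our contributions

The statistical results assume fixed ranks, well-conditioned parameters, and independent memberships whose laws are nondegenerate but otherwise arbitrary (Assumptions 2.1 and 2.2).

- For rigid cores, we bound the risk of least squares on every design (Theorem 2.1). The bound involves no spectral gap, connectivity or vocabulary size. If anchors are present anywhere in the design, it extends to the four Tucker components, with a loss that depends on their weight (Corollary 2.2).
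- We prove that the leading term is optimal on every design, and that a flexible core forces an error governed by connectivity (Theorem 2.3). Thus connectivity can be dispensed with exactly when the core is rigid (Corollary 2.4).
- We find all ranks $(K_1,K_2,K_3)$ that admit rigid cores (Theorem 2.5). Counting equations and unknowns does not always give the right answer.

### 1.2 Notations

Let $\mathcal I$ and $\mathcal J$ be the sets of reviewers and papers, and let $V$ be their disjoint union. Put

$$
d_i=\sum_jM_{ij},\qquad \Delta_i=\frac{d_i^2}{\sum_jM_{ij}^2},\qquad n=\sum_{i,j}M_{ij},
$$

and define $d_j,\Delta_j$ in the same way. We assume $d_v>0$ for all $v\in V$. When the observed documents have equal length, $\Delta_v$ is the number of documents involving $v$.

The Euclidean norm of a vector, matrix or tensor is $|\cdot|$. The mode-$a$ matricization is $\mathcal M_a$. For a bilinear map $F$, we write $F[S,T](x,y)=F(Sx,Ty)$. A square matrix is *affine* if its columns sum to one.

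All ranks are at least 2. Constants $c,C>0$ depend only on the ranks and on the numbers $c_0,\mu$ below, unless stated otherwise.

## 2 Tensor Topic Modeling on an Arbitrary Design

### 2.1 Estimation procedure

Let $\mathcal Y_{ij\star}$ be the vector of word frequencies of an observed document. We minimize

$$
Q(\theta')=\sum_{i,j}M_{ij}\,|\mathcal Y_{ij\star}-\mathcal D'_{ij\star}|^2
$$

over all tensor topic models $\theta'$ with the given ranks, where $\mathcal D'$ is the expected tensor of $\theta'$. Let $\hat{\mathcal D}$ be the expected tensor of a measurable minimizer. There is no tuning parameter.

The loss runs over **all** pairs, including reviewers and papers in different components of the design:

$$
\ell(\hat{\mathcal D},\mathcal D)=\frac1{n^2}\sum_{i\in\mathcal I,\,j\in\mathcal J}d_id_j\,|\hat{\mathcal D}_{ij\star}-\mathcal D_{ij\star}|^2 .
$$

### 2.2 Theoretical Results

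**Assumption 2.1 (Conditioning).** For a constant $c_0\in(0,1)$, each of $\sigma_{K_1}(\mathcal M_1(\mathcal G))$, $\sigma_{K_2}(\mathcal M_2(\mathcal G))$ and $\sigma_{K_3}(A^{(3)})$ is at least $c_0$.

**Assumption 2.2 (Memberships).** The vectors $x_i,y_j$ are independent and satisfy $\mathbb E x_ix_i^\top\succeq\mu I$ and $\mathbb E y_jy_j^\top\succeq\mu I$, for a constant $0<\mu\le 1/(8\max(K_1,K_2))$.

Assumption 2.1 is contained in the conditioning assumption of [16]. Assumption 2.2 replaces their condition on the singular values of $A^{(1)}$ and $A^{(2)}$. The laws are unknown and may differ between reviewers, so two cohorts cannot be aligned by matching their distributions. On an arbitrary design, some assumption must prevent a reviewer from meeting only one category of papers; see Theorem 2.3(b).

We quantify rigidity by

$$
\kappa(\mathcal G)=\min\big\{|\mathcal G[X,I]-\mathcal G[I,Y]|:\ \mathbf 1^\top X=0,\ \mathbf 1^\top Y=0,\ |X|^2+|Y|^2=1\big\}.
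$$

**Theorem 2.1 (Rigid cores).** Suppose Assumptions 2.1 and 2.2 hold and $\kappa(\mathcal G)\ge c_0$. Then, for every design and every vocabulary size,

$$
\mathbb E\,\ell(\hat{\mathcal D},\mathcal D)\le C\varepsilon^2,\qquad \varepsilon^2:=\frac{N_1+N_2}{n}+\frac1n\sum_{v\in V}d_v\,e^{-c\Delta_v}.
$$

No anchors are needed for this result. They enter only when the Tucker components themselves are wanted. For $\alpha,f\in(0,1]$, let $\mathcal A$ be the set of models satisfying three conditions:

- Assumption 2.1 holds and $\sigma_{K_3}(\mathcal M_3(\mathcal G))\ge c_0$.
- For each type $k$, the reviewers with $x_i=e_k$ write at least $\alpha n$ words, and similarly for each category of papers.
- Each topic has an anchor word, meaning a word absent from the other topics, of probability at least $f$.

**Corollary 2.2 (Tucker components).** Under the assumptions of Theorem 2.1, suppose $\mathcal A$ is nonempty and let $\hat\theta$ minimize $Q$ over $\mathcal A$. After permuting labels,

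$$
\mathbb E\Big[1_{\{\theta\in\mathcal A\}}\Big(\sum_i\frac{d_i}{n}|\hat x_i-x_i|^2+\sum_j\frac{d_j}{n}|\hat y_j-y_j|^2+f^2|\hat{\mathcal G}-\mathcal G|^2+f^2|\hat A^{(3)}-A^{(3)}|^2\Big)\Big]\le\frac{C\varepsilon^2}{\alpha}.
$$

All the anchors may lie in a single component of the design. We do not claim that this corollary is sharp.

For the lower bounds, we give $H$ to the estimator. Let $\mathfrak R(M,H)$ be the infimum over estimators of the largest value of $\mathbb E\,\ell$ over membership laws satisfying Assumption 2.2. For $h:V\to[0,1]$, put $\mathcal E(h)=\sum_{i,j}M_{ij}(h_i-h_j)^2$.

**Theorem 2.3 (Lower bounds).** Under Assumption 2.1, the following hold for every design.

(a) $\mathfrak R(M,H)\ge c\,(N_1+N_2)/n$.

(b) Suppose $K_3<K_1$, and that the papers reviewed by any one reviewer receive at most $n/2$ words in total. If $\deg(i)$ is the number of papers reviewed by $i$, then
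$$
\mathfrak R(M,H)\ge \frac cn\sum_i d_i\,K_2^{-\deg(i)} .
$$

(c) If $\mathcal G$ is flexible, then for every $h:V\to[0,1]$,
$$
\mathfrak R(M,H)\ge\frac{c}{1+\mathcal E(h)}\cdot\frac1{n^2}\sum_{i\in\mathcal I,\,j\in\mathcal J}d_id_j(h_i-h_j)^2 .
$$
This remains true when every $v$ with $h_v=0$ is an anchor whose membership is revealed.

In the setting of (b), with equal document lengths, the exponential term of Theorem 2.1 is therefore needed for the reviewers, up to the constant in the exponent.

**Corollary 2.4 (Dichotomy).** Fix $H$ satisfying Assumption 2.1. Then $\mathfrak R(M,H)\to0$ along every sequence of designs with $\min_v\Delta_v\to\infty$ if and only if $\mathcal G$ is rigid. In that case, with constants that may also depend on $\kappa(\mathcal G)$,

$$
\mathfrak R(M,H)\asymp\frac{N_1+N_2}{n}\qquad\text{whenever}\qquad\min_v\Delta_v\ge C\log\frac{n}{N_1+N_2}.
$$

The required number of documents per reviewer is thus logarithmic in the average number of words per reviewer or paper. It does not grow with the size of the population.

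### 2.3 Which ranks admit rigid cores?

Call the ranks $(K_1,K_2,K_3)$ *rigid* if Lebesgue-almost every core with these dimensions is rigid. Put

$$
p=\max(K_1,K_2),\qquad q=\min(K_1,K_2),\qquad m=K_3-1 .
$$

**Theorem 2.5 (Classification).** If the ranks are not rigid, then every core with these dimensions is flexible. The ranks are never rigid when $m=1$. For $m\ge2$, define $\rho_1=m$ and $\rho_{t+1}=m-1/\rho_t$. Then the ranks are rigid if and only if at least one of the following holds:

1. $m\ge p/q+q/p$;
2. the interval $\big[\frac{p-1}{q},\frac{p}{q-1}\big]$ contains at least two of the numbers $\rho_1,\rho_2,\dots$

In particular, $(K,K,3)$ is rigid for every $K\ge2$. The ranks $(2,2,3)$, $(2,2,4)$, $(2,3,4)$, $(3,4,5)$ and $(4,4,10)$, all used in the experiments of [16], satisfy condition 1.

**Remark 2.1.** After normalization, system (1) has $p(p-1)+q(q-1)$ unknowns and $mpq$ equations. Having enough equations is not sufficient. For the ranks $(6,3,3)$ both numbers equal 36, yet every core is flexible. Indeed $\rho_t=(t+1)/t$, and only $\rho_1$ lies in $[5/3,3]$.

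## 3 Examples

**Two cohorts.** Take two disjoint complete blocks of equal size and equal document lengths, and let $h$ be the indicator of one block. Then $\mathcal E(h)=0$. For a flexible core, Theorem 2.3(c) gives $\mathfrak R\ge c$, however large the blocks and however long the documents. This holds even if the other block consists of known anchors. For a rigid core, Theorem 2.1 gives the same bound, up to the constant $c$, as for a complete design with as many words.

**A rolling design.** Let $N_1=N_2=N\ge4$. Reviewer $i$ writes $L$ words on each of the papers $i,\dots,i+\Delta-1$ modulo $N$, where $\Delta\le N$. The function $h_v=\max\{0,\sin(2\pi v/N)\}$ has $\mathcal E(h)\le C\Delta^3L/N$. Hence

$$
\mathfrak R\lesssim\frac1{\Delta L}+e^{-c\Delta}\quad\text{(rigid)},\qquad\qquad \mathfrak R\gtrsim\min\Big\{1,\frac{N}{\Delta^3L}\Big\}\quad\text{(flexible)}.
$$

Take $K_1=K_2$, well-conditioned parameters, and $\Delta=L=\lceil\log N\rceil$. Consistent estimation is then possible for almost every core with three topics, and for no core with two.

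**Cores without interactions.** Suppose $\mathcal G_{kl\star}=a_k+b_l$ and $K_3<K_1+K_2-1$. Counting dimensions gives $(u,v)\ne0$, each with coordinate sum zero, such that $\sum_ku_ka_k=\sum_lv_lb_l$. Then $X=u\mathbf 1^\top$ and $Y=v\mathbf 1^\top$ solve (1). With this few topics, separate cohorts can be compared only through interactions in the core.

## 4 Related Literature

**Topic modeling.** The model is due to Liu and Donnat [16], who build on the matrix methods of Ke and Wang [13] and Klopp et al. [14]. Agterberg and Zhang [2] study mixed memberships in subgaussian tensors. These works assume complete observations. Their estimators run in polynomial time and allow deterministic memberships, two features that Theorem 2.1 lacks.

**Completion on a fixed design.** The error bounds in [5, 9, 10] depend on a spectral gap of the sampling pattern. Chen, Xi and Yu [6] treat arbitrary patterns for additive and rank-one matrices, with errors governed by effective resistance or minimum cuts; see also [11]. Theorem 2.3(c) extends the idea behind their lower bounds to every flexible core.

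The link between completion and rigidity goes back to Singer and Cucuringu [18]. Conditions for noiseless completability of generic Tucker tensors appear in [3]. Sofi and De Lathauwer [19] complete tensors from fibers by using overlaps between observations. To our knowledge, no earlier risk bound covers all designs without a connectivity term, and none identifies the cores for which this is possible.

**Tools.** Theorem 2.5 rests on Kac's description of generic representations of Kronecker quivers [12]. Derksen and Makam [7] used this theory for matrix normal models. Gesmundo, Lysikov and Steffan [8] found similar exceptions to a dimension count for a pair of independent generic tensors. Lemma A.1 is a standard combination of offset complexity [15] and vector contraction [17].

## 5 Conclusion

With independent, nondegenerate memberships and a well-conditioned rigid core, a complete design can be replaced by any design that gives each reviewer and paper enough documents. With a flexible core it cannot. We leave open whether the rate of Theorem 2.1 is attainable in polynomial time on every design, and what the exact risk is for flexible cores.

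## Appendix A. Concentration on an arbitrary design

For a family $z=(z_j)_{j\in\mathcal J}$, put $\bar z_i=d_i^{-1}\sum_jM_{ij}z_j$. Jensen's inequality gives $\sum_id_i|\bar z_i|^2\le\sum_jd_j|z_j|^2$.

A *remainder* is a nonnegative function $W$ of the memberships with $\mathbb EW\le C\sum_vd_ve^{-c\Delta_v}$. These two constants may also depend on the tuning constants named in a statement. Sums and constant multiples of remainders are remainders.

**Lemma A.1.** Let $\xi_a$ be finitely many independent random variables, and let $t$ range over a compact metric space. Let $F_a(t,\xi_a)\in\mathbb R$, $\Lambda_a(t,\xi_a)\in\mathbb R^k$ and $\pi(t)\in\mathbb R$ be bounded and continuous in $t$. Suppose
$$|F_a(t,\xi)-F_a(s,\xi)|\le|\Lambda_a(t,\xi)-\Lambda_a(s,\xi)|.$$
Then, for independent standard Gaussian vectors $\gamma_a$,

$$
\mathbb E\sup_t\Big[\sum_a(F_a-\mathbb EF_a)-\pi(t)\Big]\le\mathbb E\sup_t\Big[3\sum_a\langle\gamma_a,\Lambda_a\rangle-\pi(t)\Big].
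$$

*Proof.* Symmetrize, giving half of $\pi$ to each copy. This bounds the left side by $\mathbb E\sup_t[2\sum_a\epsilon_aF_a-\pi]$, where the $\epsilon_a$ are random signs. By Jensen's inequality, we may replace $2\epsilon_a$ by a centered Gaussian of standard deviation $\sqrt{2\pi}<3$.

Now condition on the $\xi_a$ and apply the Sudakov–Fernique inequality [1, Theorem 2.2.3]. It states that, of two bounded Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. ∎

**Lemma A.2.** Let $\mathbb B$ be the unit ball of $\mathbb R^k$ and let $\eta\in(0,1)$. Let $\Psi_i(w,x)$ be defined for $w\in\mathbb B$, with $\Psi_i(0,x)=0$. Write $\mu_i$ for the law of $x_i$, and put

$$
\Gamma(z)=\sum_id_i\Big(\int\Psi_i(\bar z_i,x)\,d\mu_i(x)-\Psi_i(\bar z_i,x_i)\Big).
$$

In each case below there is a remainder $W$, with constants depending on $k$ and $\eta$, such that the bound holds simultaneously for all $z\in\mathbb B^{\mathcal J}$.

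(a) If each $\Psi_i$ is 1-Lipschitz in $w$, then $\Gamma(z)\le\eta\sum_jd_j|z_j|+W$.

(b) If $|\Psi_i(w,x)-\Psi_i(w',x)|\le(|w|+|w'|)\,|w-w'|$, then $\Gamma(z)\le\eta\sum_jd_j|z_j|^2+W$.

*Proof.* (a) Let $W=\sup_z[\Gamma(z)-\eta\sum_jd_j|z_j|]\ge0$. Apply Lemma A.1 with $\Lambda_i=d_i\bar z_i$. The vector $\sum_iM_{ij}\gamma_i$ has the law of $d_j\Delta_j^{-1/2}\gamma$, with $\gamma$ standard Gaussian. Maximizing over each $z_j$ separately gives

$$
\mathbb EW\le\sum_jd_j\,\mathbb E\big(3\Delta_j^{-1/2}|\gamma|-\eta\big)_+\le C\sum_jd_je^{-c\Delta_j}.
$$

(b) We split by scales. For $l\ge0$, let $t_l=2^{-l}$ and let $P_l$ be the projection onto the ball of radius $t_l$. Put
$$\psi_i^l(w,x)=\Psi_i(P_lw,x)-\Psi_i(P_{l+1}w,x).$$
Then $\Psi_i=\sum_l\psi_i^l$, with uniform convergence. Each $\psi_i^l$ is $3t_l$-Lipschitz and vanishes for $|w|\le t_l/2$.

Let $\beta=\eta/134$ and $z_j^l=z_j1\{|z_j|>\beta t_l\}$, so that $|\bar z_i-\bar z_i^l|\le\beta t_l$. If $|\bar z_i|\le t_l/4$, then $\psi_i^l$ vanishes at both points. Hence, for every $x$,

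$$
\sum_l|\psi_i^l(\bar z_i,x)-\psi_i^l(\bar z_i^l,x)|\le\sum_{l:\,t_l<4|\bar z_i|}3\beta t_l^2\le64\beta|\bar z_i|^2 .
$$

Apply (a) to $\psi_i^l/(3t_l)$ with $\beta^2$ in place of $\eta$. This gives remainders $W_l$, whose constants do not depend on $l$, such that

$$
\Gamma(z)\le128\beta\sum_jd_j|z_j|^2+\sum_l3t_l\Big(\beta^2\sum_jd_j|z_j^l|+W_l\Big).
$$

Finally, $\sum_lt_l|z_j^l|\le2|z_j|^2/\beta$. The claim follows with $W=\sum_l3t_lW_l$. ∎

## Appendix B. Stability of the parametrization

The plan is to replace each reviewer by all $K_1$ pure types, and then each paper by all $K_2$ pure categories. The first two lemmas show that this increases the fitting error in a controlled way. Each observed pair then becomes a complete $K_1\times K_2$ block, on which rigidity can be used directly.

**Lemma B.1.** Let $b\ge1$ and $\lambda\in(0,1)$. Let $L_j$ be deterministic linear maps from $\mathbb R^{K_1}$ to a Euclidean space, with $|L_j|\le b$. There is a remainder $W$, with constants depending on $b$ and $\lambda$, with the following property.

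For all maps $L_j'$ with $|L_j'|\le b$, there are affine matrices $S_i$ with $|S_i-I|\le2b/\sqrt\lambda$ such that, for all $x_i'$ with $\mathbf 1^\top x_i'=1$,

$$
\mu\sum_{i,j}M_{ij}\big(|L_j'S_i-L_j|^2+\lambda|S_i-I|^2\big)\le\sum_{i,j}M_{ij}\big(|L_j'x_i'-L_jx_i|^2+\lambda|x_i'-x_i|^2+\lambda|L_j'-L_j|^2\big)+W .
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put

$$
E_j=L_j'-L_j,\quad a_j=E_j^\top E_j,\quad g_j=\Pi L_j'^\top E_j,\quad s_j=\Pi L_j'^\top L_j'\Pi,\quad s_j^0=\Pi L_j^\top L_j\Pi .
$$

Consider the ridge regression

$$
\varphi_i(x)=\min_{u\perp\mathbf 1}\Big\{\frac1{d_i}\sum_jM_{ij}|L_j'(x+u)-L_jx|^2+\lambda|u|^2\Big\}=x^\top\bar a_ix-(\bar g_ix)^\top(\bar s_i+\lambda I)^{-1}\bar g_ix .
$$

Its minimizer satisfies $x+u=S_ix$, where $S_i=I-(\bar s_i+\lambda I)^{-1}\bar g_i$ is affine. Thus $\varphi_i$ is a positive semidefinite quadratic form with

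$$
\operatorname{tr}\varphi_i=\frac1{d_i}\sum_jM_{ij}|L_j'S_i-L_j|^2+\lambda|S_i-I|^2\le\operatorname{tr}\bar a_i\le4b^2 .
$$

This gives the bound on $|S_i-I|$. Assumption 2.2 gives $\int\varphi_i\,d\mu_i\ge\mu\operatorname{tr}\varphi_i$, and the choice $u=x_i'-x_i$ bounds $\varphi_i(x_i)$ from above. It therefore suffices to prove, for all $(L_j')$ simultaneously, that

$$
\sum_id_i\Big(\int\varphi_i\,d\mu_i-\varphi_i(x_i)\Big)\le\lambda\sum_jd_j|E_j|^2+W . \tag{2}
$$

The first term of $\varphi_i$ is a 1-Lipschitz function of $\bar a_i$, and $|a_j|\le|E_j|^2\le4b^2$.

For the second term, put $z_j=(g_j,s_j-s_j^0)$, so that $|z_j|\le3b|E_j|\le6b^2$. This term equals $\Psi_i(\bar z_i,x)$, where

$$
\Psi_i((w_1,w_2),x)=-(w_1x)^\top\big((\bar s_i^0+w_2)_++\lambda I\big)^{-1}w_1x
$$

and $(\cdot)_+$ is the projection onto the positive semidefinite cone. The inverse has operator norm at most $1/\lambda$ and is $\lambda^{-2}$-Lipschitz in $w_2$. On the ball of radius $6b^2$, it follows that
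$$|\Psi_i(w,x)-\Psi_i(w',x)|\le C_{b,\lambda}(|w|+|w'|)|w-w'|.$$

After rescaling, Lemma A.2(a) applies to the first term and Lemma A.2(b) to the second. Taking $\eta$ small in terms of $b$ and $\lambda$ gives (2). ∎

Let $b_0=\sqrt{K_1K_2}$. For $b\ge b_0$, let $\Theta_b$ be the set of triples $\theta'=(H',x',y')$ such that $H'$ is a bilinear map into $\mathbb R^R$, the vectors $x_i',y_j'$ have coordinate sum one, and $|H'|,|x_i'|,|y_j'|\le b$. Every tensor topic model lies in $\Theta_{b_0}$. Define

$$
\mathsf L(\theta')=\sum_{i,j}M_{ij}|H'(x_i',y_j')-H(x_i,y_j)|^2,
$$
$$
\mathsf D(\theta')=\sum_{i,j}M_{ij}\big(|H'-H|^2+|x_i'-x_i|^2+|y_j'-y_j|^2\big).
$$

**Lemma B.2.** For $b\ge b_0$ and $\lambda\in(0,1)$, there is a remainder $W$, with constants depending on $b$ and $\lambda$, such that every $\theta'\in\Theta_b$ admits affine matrices $S_i,T_j$ with

$$
\sum_{i,j}M_{ij}\big(e_{ij}^2+f_{ij}^2+\lambda|S_i-I|^2+\lambda|T_j-I|^2\big)\le C_b\big(\mathsf L(\theta')+\lambda\mathsf D(\theta')\big)+W .
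$$

Here $e_{ij}=|H'[S_i,T_j]-H|$ and $f_{ij}=|H'(S_i\,\cdot,y_j')-H(\cdot,y_j)|$. The constant $C_b$ does not depend on $\lambda$.

*Proof.* Condition on the $y_j$, and apply Lemma B.1 to $L_j=H(\cdot,y_j)$ and $L_j'=H'(\cdot,y_j')$. Since $|L_j'-L_j|\le b|H'-H|+b|y_j'-y_j|$, this bounds the terms $f_{ij}^2$ and $\lambda|S_i-I|^2$ as claimed.

Next exchange reviewers and papers. Apply Lemma B.1 to the maps $L_i:y\mapsto H(\cdot,y)$ and $L_i':y\mapsto H'(S_i\,\cdot,y)$. This is allowed because the lemma holds for all $L_i'$ at once. The norms of these maps are bounded in terms of $b$ and $\lambda$, which affects only the remainder. We have

$$
|L_i'y_j'-L_iy_j|=f_{ij},\qquad|L_i'-L_i|\le b|S_i-I|+|H'-H|,\qquad|L_i'T_j-L_i|=e_{ij}.
$$

Inserting the first bound into the second finishes the proof. ∎

For the rest of this appendix and in Appendix C, assume the hypotheses of Theorem 2.1. Put $c_1=c_0^2$ and $\delta_0=c_1/16$. Then $|H(u,\cdot)|\ge c_1|u|$ and $|H(\cdot,v)|\ge c_1|v|$, and $H$ is rigid with constant at least $c_1$.

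**Lemma B.3.** Let $S,T$ be affine. If $H_1$ and $H_2=H_1[S,T]$ are both within $\delta\le\delta_0$ of $H$, then $|S-I|$ and $|T-I|$ are at most $8\delta/c_1\le1/2$.

*Proof.* We have $|H_2(\cdot,v)|\ge(c_1-\delta)|v|$, so $T$ is invertible and $H_1[S,I]=H_2[I,T^{-1}]$. Put $X=S-I$, $Y=T^{-1}-I$ and $t=(|X|^2+|Y|^2)^{1/2}$. The columns of $X$ and $Y$ sum to zero, so

$$
c_1t\le|H[X,I]-H[I,Y]|=\big|(H-H_1)[S,I]-(H-H_2)[I,T^{-1}]\big|\le2\delta(1+t).
$$

Hence $t\le4\delta/c_1\le1/4$, and $|T-I|\le t/(1-t)\le2t$. ∎

For invertible affine $S,T$, define
$$\theta'_{S,T}=\big(H'[S,T],(S^{-1}x_i'),(T^{-1}y_j')\big).$$
It has the same expected tensor as $\theta'$.

**Proposition B.4 (Stability).** There are constants $b,C$ and a remainder $W$ with the following property. For every $\theta'\in\Theta_{b_0}$, there are affine $S,T$ with $|S^{\pm1}|,|T^{\pm1}|\le C$ such that

$$
\theta'_{S,T}\in\Theta_b\qquad\text{and}\qquad\mathsf D(\theta'_{S,T})\le C\,\mathsf L(\theta')+W .
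$$

*Proof.* **Step 1: choosing $S$ and $T$.** Apply Lemma B.2 with $b_0$ and a constant $\lambda_0$ to be chosen, and call the remainder $W_0$. Note that $\mathsf D(\theta')\le12b_0^2n$. If $\mathsf L(\theta')+W_0>\lambda_0n$, the conclusion holds with $S=T=I$.

Otherwise, some observed pair $(i,j)$ satisfies

$$
e_{ij}^2+\lambda_0|S_i-I|^2+\lambda_0|T_j-I|^2\le C_1\lambda_0,
$$

where $C_1\ge1$ does not depend on $\lambda_0$. Take $\lambda_0=\delta_0^2/C_1$. Then $S_i,T_j$ are bounded, and $H_1=H'[S_i,T_j]$ is within $\delta_0$ of $H$. Since
$$(c_1/2)|u|\le|H_1(u,\cdot)|\le b_0|T_j|\,|S_iu|,$$
the inverse of $S_i$ is bounded. The same argument applies to $T_j$.

Now minimize $|H_1[\tilde S,\tilde T]-H|$ over affine $\tilde S,\tilde T$. By Lemma B.3, the minimum is attained, with both matrices within $1/2$ of $I$. Put $S=S_i\tilde S$, $T=T_j\tilde T$ and $\theta''=\theta'_{S,T}$. Then $\theta''\in\Theta_b$ for a constant $b$. Since products of affine matrices are affine,

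$$
|H''-H|\le\big|H''[S',T']-H\big|\qquad\text{for all affine }S',T'. \tag{3}
$$

**Step 2: bounding $\mathsf D(\theta'')$.** Apply Lemma B.2 to $\theta''$ with this $b$ and a new $\lambda$. Let $S_i,T_j,e_{ij},f_{ij}$ now denote its output. By (3), $|H''-H|\le e_{ij}$ for every pair.

If $e_{ij}\le\delta_0$, Lemma B.3 gives $|S_i-I|\le Ce_{ij}$. Therefore

$$
c_1|y_j''-y_j|\le|H(\cdot,y_j''-y_j)|\le f_{ij}+b\,|H''[S_i,I]-H|\le f_{ij}+Ce_{ij}.
$$

If $e_{ij}>\delta_0$, then $|y_j''-y_j|\le2b\le Ce_{ij}$. Summing over pairs,

$$
\sum_{i,j}M_{ij}\big(|H''-H|^2+|y_j''-y_j|^2\big)\le C\big(\mathsf L(\theta')+\lambda\mathsf D(\theta'')\big)+W,
$$

with $C$ independent of $\lambda$. Exchanging reviewers and papers in Lemma B.2 gives the same bound for $\sum_{i,j}M_{ij}|x_i''-x_i|^2$. Add the two bounds and choose $\lambda=1/(4C)$. ∎

## Appendix C. Proofs of Theorem 2.1 and Corollary 2.2

**Proof of Theorem 2.1.** Index the $n$ words by $a$. Word $a$ lies in document $(i_a,j_a)$ and takes the value $r_a$. Condition on the memberships, and put

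$$
F_a(\theta')=(\mathcal D'-\mathcal D)_{i_aj_ar_a},\qquad Z(\theta')=\sum_a(F_a-\mathbb EF_a).
$$

Then $Q(\theta')-Q(\theta)=\mathsf L(\theta')-2Z(\theta')$. Both $\mathsf L$ and $Z$ depend only on $\mathcal D'$.

Let $\theta'\in\Theta_{b_0}$ satisfy $Q(\theta')\le Q(\theta)$, and let $\theta''=\theta'_{S,T}$ be given by Proposition B.4. Then $\mathsf D(\theta'')\le2CZ(\theta'')+W$. Consequently

$$
\mathsf D(\theta'')\le n\hat\varepsilon^2:=\sup_{\Theta_b}\,(4CZ-\mathsf D)+2W . \tag{4}
$$

Let $H_r'$ be the $K_1\times K_2$ slice of $H'$ at word $r$. On $\Theta_b$, Lemma A.1 applies to $4CF_a$, with $\Lambda_a$ a constant multiple of

$$
\big(x'_{i_a}-x_{i_a},\ y'_{j_a}-y_{j_a},\ H'_{r_a}-H_{r_a}\big).
$$

Grouping terms, the comparison process is a constant multiple of

$$
\sum_i\langle\zeta_i,x_i'-x_i\rangle+\sum_j\langle\zeta_j,y_j'-y_j\rangle+\sum_r\langle\zeta_r,H_r'-H_r\rangle .
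$$

Given the words, $\zeta_i$, $\zeta_j$ and $\zeta_r$ are centered Gaussian arrays with entrywise variances $d_i$, $d_j$ and $n_r$. Here $n_r$ is the count of word $r$, so $\sum_rn_r=n$. Completing the squares against $\mathsf D$ bounds the expected supremum in (4) by

$$
C\,\mathbb E\Big[\sum_i\frac{|\zeta_i|^2}{d_i}+\sum_j\frac{|\zeta_j|^2}{d_j}+\sum_r\frac{|\zeta_r|^2}{n}\Big]=C(K_1N_1+K_2N_2+K_1K_2).
$$

Thus $\mathbb E\hat\varepsilon^2\le C\varepsilon^2$. Finally, for every pair, observed or not,

$$
|\mathcal D'_{ij\star}-\mathcal D_{ij\star}|\le C\big(|H''-H|+|x_i''-x_i|+|y_j''-y_j|\big).
$$

Hence $\ell(\mathcal D',\mathcal D)\le C\,\mathsf D(\theta'')/n\le C\hat\varepsilon^2$. ∎

**Lemma C.1.** Let $U,U'$ be affine matrices of fixed size with entries at least $-\eta$, and suppose $|UU'-I|\le\eta$. Then $U$ is within $C\eta$ of a permutation matrix.

*Proof.* We have $|U|\le C(1+\eta)$, so we may assume that $\eta$ is small. Delete the negative entries and renormalize the columns. This moves both matrices by at most $C\eta$ and makes them column stochastic. Now
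$$1-C\eta\le(UU')_{kk}\le\max_lU_{kl}\quad\text{for every }k.$$
So each row of $U$ has an entry of at least $1-C\eta$. Since the columns sum to one, these entries lie in distinct columns. ∎

**Proof of Corollary 2.2.** On the event $\theta\in\mathcal A$, we have $Q(\hat\theta)\le Q(\theta)$. So (4) holds for some $\theta''=\hat\theta_{S,T}$. Put $\eta=\hat\varepsilon/\sqrt\alpha$.

*Memberships.* By (4), both $\sum_id_i|\hat x_i-Sx_i|^2$ and $\sum_id_i|S^{-1}\hat x_i-x_i|^2$ are at most $Cn\hat\varepsilon^2$. Averaging the first sum over the true anchors of type $k$ shows that $Se_k$ is within $C\eta$ of a nonnegative vector. Averaging the second over the fitted anchors shows the same for $S^{-1}e_k$.

Lemma C.1 therefore applies to $S$, and likewise to $T$. After relabeling, $|S-I|+|T-I|\le C\eta$. This gives the membership bounds, together with $|\hat H-H|\le C\eta$.

*Topics and core.* Write $A=A^{(3)}$ and $B=\mathcal M_3(\mathcal G)$, so that $|\hat A\hat B-AB|\le C\eta$. Using pseudoinverses, put $U=B\hat B^+$ and $U'=\hat BB^+$. These matrices are affine, because $B$ and $\hat B$ have full row rank and unit column sums. The conditioning assumptions give

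$$
|\hat A-AU|\le C\eta,\qquad|A-\hat AU'|\le C\eta,\qquad|UU'-I|\le C\eta .
$$

The anchor rows of $A$ show that the entries of $U$ are at least $-C\eta/f$. The anchor rows of $\hat A$ show the same for $U'$. By Lemma C.1, after relabeling the topics, $|\hat A-A|\le C\eta/f$. Then $\hat A(\hat B-B)=(\hat A\hat B-AB)+(A-\hat A)B$ gives $|\hat B-B|\le C\eta/f$. Square these bounds and take expectations. ∎

## Appendix D. Proofs of Theorem 2.3 and Corollary 2.4

We use two standard facts.

*Two-point bound.* Suppose two equally likely hypotheses have Kullback–Leibler divergence at most $1/2$. Then the mean squared error for a target taking the values $a_0,a_1$ is at least $|a_0-a_1|^2/8$.

*Data processing.* For $y$ in the simplex, $x\mapsto H(x,y)$ is a Markov kernel. Hence

$$
\mathrm{KL}\big(H(x,y)\,\|\,H(x',y)\big)\le\frac{|x-x'|^2}{\min_kx_k'}, \tag{5}
$$

and similarly in the other argument.

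In dimension $K$, the *pure law* is uniform on $e_1,\dots,e_K$. The *interior law* is uniform on the points $e_k/2+\mathbf 1/(2K)$. Both have second moment matrix at least $I/(4K)$. Move the points of the interior law by at most a small constant, keeping their coordinate sums. Then Assumption 2.2 still holds, and all coordinates remain at least $1/(4K)$. Below, $\tau$ is a sufficiently small constant.

**Proof of (a).** Draw the $y_j$ from the pure law and base points $x_i^0$ from the interior law. Fix a unit vector $u\perp\mathbf 1$, and set
$$x_i=x_i^0+\epsilon_i\tau d_i^{-1/2}u,$$
with independent fair bits $\epsilon_i\in\{0,1\}$.

To bound the error in row $i$, reveal all latent variables except $\epsilon_i$. This bit affects $d_i$ words, so (5) bounds the divergence by $C\tau^2\le1/2$. Thus, for every $j$,

$$
\mathbb E|\hat{\mathcal D}_{ij\star}-\mathcal D_{ij\star}|^2\ge\frac{\tau^2}{8d_i}\,\mathbb E|H(u,y_j)|^2\ge\frac{c}{d_i}.
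$$

Summing with the weights $d_id_j/n^2$ gives $cN_1/n$. Exchanging the two modes gives $cN_2/n$. ∎

**Proof of (b).** Since $K_3<K_1$, there is a unit vector $u$ with $\mathcal G(u,e_1)=0$. Summing the coordinates of this identity shows that $u\perp\mathbf 1$. Use the construction in (a), now with $x_i=x_i^0+\epsilon_i\tau u$.

With probability $K_2^{-\deg(i)}$, every paper reviewed by $i$ has membership $e_1$. The data then carry no information about $\epsilon_i$. If $i$ did not review $j$, then $y_j$ is independent of this event, so the mean squared error at $(i,j)$ is at least $cK_2^{-\deg(i)}$. Such papers have total weight at least $n/2$. Summing proves the claim. ∎

**Proof of (c).** Let $(X,Y)$ solve (1) with $|X|^2+|Y|^2=1$. By Assumption 2.1,
$$c_0|Y|\le|\mathcal G[I,Y]|=|\mathcal G[X,I]|\le b_0|X|,$$
so $|X|\ge c$. Iterating (1) gives $H(e^{sX}x,y)=H(x,e^{sY}y)$ for all $s$.

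Draw independent base points $x_i^0,y_j^0$. Use the pure law where $h=0$ and the interior law elsewhere, and reveal all base points. Let $t=\tau(1+\mathcal E(h))^{-1/2}$. For $\epsilon\in\{0,1\}$, put

$$
x_i=e^{\epsilon th_iX}x_i^0,\qquad y_j=e^{-\epsilon th_jY}y_j^0 .
$$

For each $\epsilon$, these memberships satisfy Assumption 2.2, and every $v$ with $h_v=0$ is an anchor. With $s_{ij}=t(h_i-h_j)$,

$$
\mathcal D_{ij\star}=H\big(e^{\epsilon s_{ij}X}x_i^0,\,y_j^0\big)=H\big(x_i^0,\,e^{\epsilon s_{ij}Y}y_j^0\big).
$$

If $s_{ij}\ne0$, at least one of the two base points is interior. Apply (5) to the corresponding expression. The total divergence between the two hypotheses is then at most $Ct^2\mathcal E(h)\le1/2$.

Averaged over the base points, the squared distance between the two values of $\mathcal D_{ij\star}$ is at least

$$
\mu^2\,\big|H[e^{s_{ij}X}-I,\,I]\big|^2\ge c\,|e^{s_{ij}X}-I|^2\ge c\,s_{ij}^2 .
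$$

Apply the two-point bound to each pair and sum. ∎

**Proof of Corollary 2.4.** The $M_{ij}$ are integers, so $d_v\ge\Delta_v$. Since $\sum_vd_v=2n$, we get $(N_1+N_2)/n\le2/\min_v\Delta_v$. If $\mathcal G$ is rigid, Theorem 2.1, with $c_0$ decreased if necessary, and Theorem 2.3(a) give the assertions. If $\mathcal G$ is flexible, the two-cohort design of Section 3 has $\mathfrak R\ge c$ with $\min_v\Delta_v$ arbitrarily large. ∎

## Appendix E. Proof of Theorem 2.5

By symmetry, take $K_1=p$ and $K_2=q$. The slices $G_1,\dots,G_{m+1}$ of the core are $p\times q$ matrices whose sum is $\mathbf 1\mathbf 1^\top$. With $Z=X^\top$, system (1) becomes

$$
Z\mathbf 1=0,\qquad\mathbf 1^\top Y=0,\qquad ZG_s=G_sY\quad(s=1,\dots,m). \tag{6}
$$

The equation for the last slice follows from these.

The tuples $(G_1,\dots,G_m)$ arising from cores form a set with nonempty interior. Rigidity means that some maximal minor of (6) is nonzero. Hence either no core is rigid or almost every core is. The second case occurs exactly when (6) has only the zero solution for some complex tuple, or equivalently for a generic one.

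**Two topics.** Let $m=1$, and choose nonzero $a\perp\mathbf 1_q$ and $b\perp\mathbf 1_p$. If $G_1a\ne0$, then $Z=G_1ab^\top$ and $Y=ab^\top G_1$ form a nonzero solution. If $G_1a=0$, take $Z=0$ and $Y=aa^\top$.

**Facts on Kronecker quivers.** Let $m\ge2$. The sequence $\rho_t$ decreases strictly to $\rho=(m+\sqrt{m^2-4})/2$. Set $\rho_0=\infty$.

A *representation* of dimension $(a,b)$ is an $m$-tuple of linear maps $\mathbb C^a\to\mathbb C^b$, and its *slope* is $b/a$. A homomorphism is a pair of linear maps that intertwines the tuples. The indecomposable *preprojective* representations form a sequence $P_0,P_1,\dots$, where $P_t$ has slope $\rho_t$. We use the following facts. The first is standard [4, Chapter VIII]. The second is Kac's decomposition [12, Theorem 4]; see also [7, 8].

- **(F1)** $\operatorname{Hom}(P_s,P_t)\ne0$ if and only if $s\le t$. There is no nonzero homomorphism from a non-preprojective indecomposable to any $P_t$.
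- **(F2)** A generic representation with slope in $[\rho_{t+1},\rho_t]$ is a direct sum of copies of $P_t$ and $P_{t+1}$. A generic representation with slope at most $\rho$ has no preprojective summand. If $m\ge3$ and the slope lies in $[1/\rho,\rho]$, a generic representation has only scalar endomorphisms.

**The case $p/q\le\rho$.** This is condition 1 of the theorem. A solution of (6) is an endomorphism of $(G_1,\dots,G_m)$. If $m\ge3$, it is generically scalar by (F2), and $Z\mathbf 1=0$ forces it to vanish.

If $m=2$, then $\rho=1$ and $p=q$. Take $G_1=I$, and take $G_2$ diagonal with distinct entries. Then $Z=Y$ is diagonal, and $Z\mathbf 1=0$ again forces it to vanish. So the ranks are rigid.

**The case $p/q>\rho$.** The tuple induces two representations,

$$
E':\ \mathbb C^q\to\mathbb C^p/\langle\mathbf 1\rangle,\qquad\qquad E'':\ \{v:\mathbf 1^\top v=0\}\to\mathbb C^p,
$$

of slopes $(p-1)/q$ and $p/(q-1)$. The solutions of (6) are exactly the homomorphisms $E'\to E''$.

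Each of $E'$ and $E''$ is the image of the tuple under a surjective linear map. So (F2) applies to both for a generic tuple. Their dependence on each other is harmless, since the vanishing of $\operatorname{Hom}(E',E'')$ depends only on their isomorphism types.

The slope of $E''$ exceeds $\rho$. Thus $E''$ is a sum of preprojectives, and the largest index that occurs is

$$
t''=\min\{t:\rho_t\le p/(q-1)\}\ge1 .
$$

If $(p-1)/q\le\rho$, then $E'$ has no preprojective summand, and $\operatorname{Hom}(E',E'')=0$ by (F1). Condition 2 also holds, because the interval contains every $\rho_t$ with $t\ge t''$.

Otherwise $E'$ is a sum of preprojectives, and the smallest index that occurs is

$$
t'=\max\{t\ge0:\rho_t\ge(p-1)/q\}.
$$

By (F1), $\operatorname{Hom}(E',E'')=0$ if and only if $t'>t''$. The terms of the sequence lying in $[(p-1)/q,\,p/(q-1)]$ are exactly those with $t''\le t\le t'$. Hence $t'>t''$ is condition 2. ∎
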